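# Nudging at Random Stakes: Solving an $n$-State Average-Reward Semi-Markov Decision Process with $\log n$ Cumulative Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An average-reward semi-Markov decision process with a recurrent state can be solved by *nudging*: fixing a price per unit of cost, handing the resulting cumulative-reward task to a black box, and updating the price. This paper asks how many such tasks are needed when the process is arbitrary but one number, the fee paid for each episode, is random. For processes with $n$ states, two actions per state and bounded episode costs, we find the answer up to an additive constant. An exact solution takes $\log_2 n$ calls in expectation if the black box reports the cost of its policy. It takes $\log_\varphi n$ calls, where $\varphi$ is the golden ratio, if only the policy and its values are reported. For precision $\varepsilon$, the number $n$ is replaced by $\min\{n,\log_2(1/\varepsilon)\}$. The upper bounds need no smoothness or gap assumption, and their dependence on $\varepsilon$ is exponentially better than the optimal worst-case rate. The lower bounds hold for every randomized gain-update rule.

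**Keywords:** Average Rewards, Semi-Markov Decision Processes, Fractional Programming, Smoothed Analysis.

## 1. Introduction

Suppose that a player may repeat a board game against a fixed opponent for ever, receiving one dollar for each win and paying one for each loss. In the example of Uribe Muriel, Lozano and Anderson (2015), a careful strategy wins surely in 100 moves, and a hasty one wins with probability 0.6 in 10 moves on average. The hasty strategy earns more per move.

Now let the house charge a fee $f$ for every match. The two strategies earn $(1-f)/100$ and $(0.2-f)/10$ per move, and the careful one is better as soon as $f>1/9$. A single game therefore defines a family of average-reward tasks, one for each choice of the stakes.

Each of them can be solved by the *optimal nudging* algorithm of Uribe Muriel et al., which makes $O(\log(1/\varepsilon))$ calls to a cumulative-reward solver to reach precision $\varepsilon$. Those authors saw much shorter runs, about four calls on their queuing task, and explained this by sampling random configurations of the algorithm. But a game with $n$ positions can have $2^n$ strategies, arranged in no random fashion. In the worst case the logarithmic bound can be improved only by a factor of order $\log\log(1/\varepsilon)$ (Wang, Chen and Xia, 2026).

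Worst-case instances, however, are built around one fee. This paper asks whether a game can be hard at *most* of its stakes. An adversary designs the whole process, and only then is the fee drawn. How long is the minimal sequence of cumulative tasks?

Our main contribution is the answer up to an additive constant (Theorem 11). For $n$ states, two actions per state and bounded costs, the minimal expected number of calls is as follows.

| The black box reports | Exact solution | Precision $\varepsilon$, any number of states |
|---|---|---|
| policy and values | $\log_\varphi n\pm O(1)$ | $\log_\varphi\log(1/\varepsilon)\pm O(1)$ |
| policy, values and cost | $\log_2 n\pm O(1)$ | $\log_2\log(1/\varepsilon)\pm O(1)$ |

The first row covers the information that optimal nudging uses. Not knowing the cost of the returned policy lengthens the sequence by a factor of about $1.44$.

The upper bound starts from the observation that every call solves the average-reward problem exactly, although for the wrong fee. Progress is then governed by how fast the cost of the optimal policy grows with the fee, and a monotone function cannot grow fast near most points. The bound is robust. The number of calls remains $O(\log n)$ when episodes may be exponentially long and the fee is perturbed only by an inverse polynomial amount.

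The lower bound needs a process that has few states and yet hides information at many scales, around every fee at once. We build it by folding the axis of nudges repeatedly, so that a few unknown transition probabilities are reused along the entire axis.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 derives the algorithm and Section 5 bounds its complexity. Section 6 shows that the bound is the best possible, and Section 7 concludes. Two proofs are given in appendices.

## 2. Problem Definition

This section describes the tasks, the fee, and the information available to an algorithm.

### 2.1 Split Tasks and Fees

A *task* is a finite semi-Markov decision process whose actions have rewards and nonnegative costs. It has a state $s_I$ that is reached with probability one from every state under every policy. Policies are stationary and deterministic.

The Bertsekas split (Bertsekas, 1998) cuts the process into episodes that start and end at $s_I$. Let $v^\pi$ and $c^\pi$ be the expected reward and cost of one episode under policy $\pi$. We assume known bounds
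$$|v^\pi|\le D,\qquad 1\le c^\pi\le C .$$
As in Uribe Muriel et al. (2015), individual actions may have cost zero.

If a fee $f$ is charged per episode, the *gain* of $\pi$ is $(v^\pi-f)/c^\pi$, and the optimal gain is
$$\rho^*(f)=\max_\pi\frac{v^\pi-f}{c^\pi}.$$

The fee has a simple meaning in the $w$–$l$ space of those authors, where $w^\pi=(D+v^\pi)/(2c^\pi)$ and $l^\pi=(D-v^\pi)/(2c^\pi)$. The gain equals $(1-f/D)\,w^\pi-(1+f/D)\,l^\pi$. Choosing $f\in[-D,D]$ thus amounts to choosing the direction in which a fixed cloud of policies is optimized.

### 2.2 Nudged Tasks

The task *nudged* by $\rho$ is the episodic task in which each unit of cost is charged $\rho$. Its optimal value before the fee is
$$h(\rho)=\max_\pi\,(v^\pi-\rho c^\pi).$$
Let $\rho<\rho'$, and let $c$ and $c'$ be the costs of policies optimal for $\rho$ and $\rho'$. Evaluating each policy at the other nudge gives
$$c'(\rho'-\rho)\le h(\rho)-h(\rho')\le c\,(\rho'-\rho).\tag{1}$$
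In particular $h$ is strictly decreasing and $c'\le c$. The optimal gain is the unique solution of $h(\rho)=f$, and the gain-optimal policies are the maximizers at that nudge.

We call $u=h(\rho)-f$ the *residual* of $\rho$. If $0\le u\le\varepsilon$, then $\rho^*(f)$ and the gain of any maximizer both lie in $[\rho,\rho+\varepsilon]$.

### 2.3 Black Boxes and Rules

A *value-only* black box takes a nudge and returns an optimal policy for the nudged task, with its value. A *cost-reporting* black box also returns the cost of that policy. We treat both at once by setting
$$d=0,\ q=2\quad\text{(cost-reporting)},\qquad d=1,\ q=\varphi=\tfrac{1+\sqrt5}{2}\quad\text{(value-only)}.$$
In both cases $q^{d+1}=q^d+1$.

A *rule* knows the fee and the bounds, and sees the task only through the black box. It chooses each nudge as a measurable function of earlier replies and of its own random bits. It *solves the task to precision $\varepsilon$* if it returns a number within $\varepsilon$ of $\rho^*(f)$ and a policy whose gain is within $\varepsilon$ of $\rho^*(f)$. Precision zero means an exact solution.

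### 2.4 Random Stakes

The task is fixed first. The fee is then drawn from $[-D,D]$ with a density bounded by a known $1/\sigma$. We write $\kappa=2D/\sigma\ge1$. A uniform fee has $\kappa=1$, and a small perturbation of a given fee has large $\kappa$. This is a smoothed analysis in the sense of Spielman and Teng (2004), with only one number perturbed.

## 3. Overview of Solution Methods and Related Work

Solving $h(\rho)=f$ is a root-finding problem for a convex function, and most earlier work is phrased in those terms.

### 3.1 Fixed Fees

Gross and Johnson (1959) studied minimax search for such a root from function values. Optimal nudging also uses values, and minimizes the worst-case uncertainty one call ahead. When costs are available, the standard update is Newton's method, known here as the method of Dinkelbach (1967). Radzik (1992) analysed it through a trade-off between the decrease of the residual and that of the slope, which we use in Lemma 2. Dadush et al. (2020) gave a variant that needs $O(n\log n)$ calls for linear ratios over subsets of $\{0,1\}^n$. Aravkin et al. (2016) treat the Newton and secant methods on nonsmooth convex functions.

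The closest work is that of Wang, Chen and Xia (2026). For deterministic methods that see values and slopes, with fixed bounds on the slopes, they prove that the best worst-case error after $k$ calls is $\exp(-k\log k+O(k))$. This corresponds to $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ calls. They obtain doubly exponential rates under uniform Hölder smoothness, which the piecewise linear functions of finite tasks lack.

### 3.2 Random Instances

Doubly logarithmic bounds are known when the whole instance is random. Examples are the search of a uniformly random table (Yao and Yao, 1976), zero finding under folded Wiener measures (Novak, Ritter and Woźniakowski, 1995), and the approximation of random Pareto curves (Daskalakis, Diakonikolas and Yannakakis, 2013). Here the function is chosen by an adversary.

A convex function is twice differentiable almost everywhere, which already gives fast *eventual* convergence for almost every fee. That says nothing about how many calls a finite task needs. We require a bound that is uniform over tasks, and obtain it from the maximal inequality of Riesz (1932).

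### 3.3 Hard Instances

Lower bounds for root finding commonly use perturbations that vanish at the earlier queries, as Wang et al. do. Their adversary places the perturbations near one root while the algorithm runs. Ours must be fixed before the fee is drawn, and must fit into $n$ states.

Repeated folding is a known way to produce exponentially many linear pieces from a small system. It appears in the approximation of the square function by Yarotsky (2017), in the linear programs of Allamigeon et al. (2018), and in the decision processes of Kaul and Végh (2026). The ladder of Section 6.1 is a construction of this kind. What we add to it is the random layers and their analysis.

## 4. Monotone Nudging

The algorithm combines classical ingredients. It locates the gain roughly by bisection on a logarithmic scale, and then approaches it from below by Newton or secant steps.

**Summary of Assumptions.** The task and the fee are as in Section 2, and the black box is exact. The number of policies is at most $m$, where $m\ge2$. We put $L=1+\ln C$.

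### 4.1 Bracketing

Let $\bar u$ be the residual of the nudge zero. If $\bar u=0$, the task is solved. Otherwise, by (1), $\rho^*(f)$ lies in the interval $[P,Q]$ whose endpoints are $\bar u/C$ and $\bar u$.

A *bracketing step* calls the black box at $\operatorname{sign}(\bar u)\sqrt{PQ}$. That nudge replaces $P$ if its residual is nonnegative, and replaces $Q$ otherwise.

**Lemma 1 (Bracketing).** *After $J=\lceil\log_2(2\kappa L^3)\rceil$ bracketing steps, the residual of $P$ lies in $[0,\sigma/L^2]$.*

**Proof.** Each step keeps $\rho^*=\rho^*(f)$ in $[P,Q]$ and halves $|\ln(Q/P)|$. At the end $P=\lambda\rho^*$, with $\lambda>0$ and $|\ln\lambda|\le1/(2\kappa L^2)\le1/2$. Hence $|1-\lambda|\le1/(\kappa L^2)$. For every policy,
$$v^\pi-f-Pc^\pi=\lambda\,(v^\pi-f-\rho^*c^\pi)+(1-\lambda)(v^\pi-f)\le 2D\,|1-\lambda|\le\frac{\sigma}{L^2}.$$
The residual is nonnegative because $P\le\rho^*$. ∎

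### 4.2 Nudging from Below

Start from any $\rho_0\le\rho^*(f)$. Let $u_k$ be the residual of $\rho_k$. Let $c_k$ be the cost of the policy returned there, whether or not it is reported, and put $c_{-1}=C$. While $u_k>0$, update
$$\rho_{k+1}=\rho_k+\frac{u_k}{\hat c_k},\qquad 
\hat c_k=\begin{cases}c_k,& d=0,\\ C,& d=1,\ k=0,\\ (u_{k-1}-u_k)/(\rho_k-\rho_{k-1}),& d=1,\ k\ge1.\end{cases}\tag{2}$$
Once a residual is zero, all later residuals are defined to be zero.

For $y\in\mathbb R$, let $\Lambda(y)$ be the natural logarithm of the largest cost among the policies that are gain-optimal at fee $y$. We call $\Lambda$ the *cost profile*. By (1) it is nondecreasing. It is a right-continuous step function, with values in $[0,L]$ and fewer than $m$ jumps. It depends on the task alone.

**Lemma 2 (Reduction of the residual).** *The residuals are nonnegative and nonincreasing. Moreover:*

1. *$u_k\le\gamma_ku_0$, where $\gamma_0=1$ and $\gamma_k=\min\{1,(2L/k)^k\}$.*
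2. *For $k\ge d$,*
$$u_{k+1}\le u_k\,\big(\Lambda(f+u_{k-d})-\Lambda(f)\big).\tag{3}$$

**Proof.** While $u_k>0$ the nudges increase, so (1) gives $c_k\le\hat c_k\le c_{k-d}$. Applying (1) to $\rho_k<\rho_{k+1}$,
$$0\le1-\frac{c_k}{\hat c_k}\le\frac{u_{k+1}}{u_k}\le1-\frac{c_{k+1}}{\hat c_k}\le\ln\frac{c_{k-d}}{c_{k+1}}.\tag{4}$$
This shows that the residuals are nonnegative and nonincreasing.

The logarithms in (4) telescope, and their sum is at most $(1+d)\ln C\le2L$. Item 1 follows from the inequality of arithmetic and geometric means.

For item 2 we may assume $u_{k+1}>0$. Then $\rho_{k+1}<\rho^*(f)$, so $\ln c_{k+1}\ge\Lambda(f)$. Since $h(\rho_{k-d})=f+u_{k-d}$, the policy returned at $\rho_{k-d}$ is gain-optimal at fee $f+u_{k-d}$. Hence $\ln c_{k-d}\le\Lambda(f+u_{k-d})$. Substituting both bounds in (4) gives (3). ∎

### 4.3 The Cost Profile at a Typical Fee

By (3), convergence is fast when the following quantity is moderate:
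$$M(f)=\sup_{u>0}\frac{\Lambda(f+u)-\Lambda(f)}{u}.$$
The next lemma is the one-sided maximal inequality of Riesz (1932). We include a proof.

**Lemma 3 (Maximal inequality).** *For every $\lambda>0$, the set $\{y:M(y)>\lambda\}$ has Lebesgue measure at most $L/\lambda$.*

**Proof.** The function $W(y)=\sup_{u\ge0}(\Lambda(y+u)-\lambda u)$ is nondecreasing and has values in $[0,L]$. If $M(y)>\lambda$, then $W(y)>\Lambda(y)$. By right continuity there is a $t_0>0$ with $\Lambda(y+t_0)<W(y)$, so the supremum may be restricted to $u\ge t_0$. Consequently $W(y+t)\ge W(y)+\lambda t$ for $0\le t\le t_0$. Thus $W'\ge\lambda$ almost everywhere on the set in question, while $\int W'\le L$. ∎

Algorithm 1 collects the two stages.

> **Algorithm 1: Monotone Nudging**
>
> 1. Call the black box at zero. If the residual is zero, return this nudge and its policy.
> 2. Initialize $[P,Q]$ and perform $J$ bracketing steps.
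> 3. Set $\rho_0=P$. For $k=0,1,\dots$:
>    - Call the black box at $\rho_k$.
>    - If $u_k\le\varepsilon$, return $\rho_k$ and its policy.
>    - Otherwise compute $\rho_{k+1}$ from (2).

The output is correct for every fee. Only the number of calls is random.

## 5. Complexity of Monotone Nudging

We now bound the expected number of calls. The proof shows that, after a constant expected delay, the residual falls doubly exponentially until no jump of the cost profile is left within its reach.

**Theorem 4 (Upper bound).** *Let $0\le\varepsilon\le\sigma/2$ and $\mu=\min\{m,\sigma/\varepsilon\}$, with $\mu=m$ when $\varepsilon=0$. For every task, the expected number of calls made by Algorithm 1 is at most*
$$\log_q\log_2\mu+3\log_2(1+\ln C)+\log_2\kappa+23 .$$

**Proof.** Put $\bar M=\max\{M(f),1/\sigma\}$. By Lemma 3, and because $L\ge1$,
$$\Pr(\bar M>\lambda)\le\frac{L}{\sigma\lambda}\qquad\text{for all }\lambda>0.\tag{5}$$

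Let $R$ be the first index with $\bar Mu_R\le1/2$. Lemmas 1 and 2 give $u_k\le\gamma_k\sigma/L^2$, so $\Pr(R>k)\le2\gamma_k/L$ by (5). Since $\gamma_k\le2^{-k}$ for $k\ge4L$, we have $\sum_k\gamma_k\le4L+2\le6L$. Therefore
$$\mathbb E[R]\le12 .$$

Next let $y_j=\bar Mu_{R+j}$. Then $y_0,y_1\le1/2$, and (3) gives $y_{j+1}\le y_jy_{j-d}$ for $j\ge d$. Using $q^{d+1}=q^d+1$, induction yields $y_j\le2^{-q^{j-1}}$ for all $j\ge0$. Hence
$$u_{R+j}\le t_j:=\sigma\,2^{-q^{j-1}} .$$
The numbers $t_j$ do not depend on the fee.

Let $k^*$ be the first index with $u_{k^*}\le\varepsilon$. If $\Lambda$ has no jump in $(f,f+t_j]$, then (3) gives $u_{R+j+d+1}=0$. That interval contains a jump with probability at most $mt_j/\sigma$. Also, $k^*\le R+j$ with certainty when $t_j\le\varepsilon$. Together these facts give
$$\Pr(k^*>R+j+2)\le\mu\,2^{-q^{j-1}} .$$

Put $j_0=1+\lceil\log_q\log_2\mu\rceil$. For $j=j_0+i$ with $i\ge1$, the right side is at most $\mu^{1-q^i}\le2^{1-q^i}$. These terms sum to less than 2. Bounding the first $j_0+1$ probabilities by one, we obtain
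$$\mathbb E[k^*]\le\mathbb E[R]+2+(j_0+1)+2\le\log_q\log_2\mu+19 .$$
The algorithm makes at most $J+k^*+2$ calls, and $J\le3\log_2L+\log_2\kappa+2$. ∎

With $n$ states and at most $A$ actions per state we may take $m=A^n$. If $A$ and $C$ are at most $2^{\operatorname{poly}(n)}$ and $\kappa$ is polynomial in $n$, the task is solved exactly with $O(\log n)$ expected calls.

Bracketing matters only when $C$ is large. Without it, the cost-reporting update is the unmodified method of Dinkelbach.

**Corollary 5 (No bracketing).** *Started at any $\rho_0\in[-2D,\rho^*(f)]$, for example at the gain of any policy, update (2) reaches precision $\varepsilon$ after at most $\log_q\log_2\mu+O(1+\log C+\log\kappa)$ expected calls.*

**Proof.** By (1), $u_0\le4DC=2\kappa\sigma C$. Lemma 2 and (5) give $\Pr(R>k)\le4\kappa CL\,2^{-k}$ for $k\ge4L$. So $\mathbb E[R]=O(L+\log\kappa)$, and the rest of the proof is unchanged. ∎

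**Remark 6.** Only the set of pairs $(v^\pi,c^\pi)$ was used. Both results therefore hold for any ratio problem over $m$ feasible points whose numerator has a random constant term. For subsets of $\{0,1\}^n$ the leading term is $\log_qn$. They also hold for compact infinite sets of pairs, with $\varepsilon>0$ and $\mu=\sigma/\varepsilon$, since $\Lambda$ remains nondecreasing and right-continuous.

## 6. Minimality of the Sequence

In this section we construct tasks on which no rule improves on Theorem 4 by more than a constant number of calls. The construction depends on $d$ and on an integer $k\ge1$. It has $D=C=2$, and we describe a nudge by its coordinate
$$x=(\rho+4)/8 .$$
We write $V(s)$ for the optimal nudged value of state $s$, before the fee.

### 6.1 The Ladder

The ladder has states $a_j$ and $b_j$, for $j=0,1,\dots$, with the following actions.

- State $a_0$ returns to $s_I$ with reward $-1/2$ and cost $9/8$.
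- State $b_0$ returns to $s_I$ with reward $0$ and cost $1$.
- State $a_{j+1}$ has two actions. One moves to $b_j$ with reward $0$. The other moves to $a_j$ with reward $4^{-j}/2$.
- State $b_{j+1}$ has one action. It has reward $4^{-j}/2$ and moves to $a_j$ or $b_j$ with equal probability.

All actions of the task other than those at $a_0$ and $b_0$ have cost zero. Let $T(z)=1-|2z-1|$ be the tent map on $\mathbb R$, and let $T^j$ be its $j$-th iterate.

**Lemma 7 (Folding).** *For every real $x$, $V(b_j)-V(a_j)=4^{-j}\,T^j(x)$.*

**Proof.** For $j=0$ the difference is $\rho/8+1/2=x$. Suppose the claim holds for $j$, and let $z=T^j(x)$. Then
$$V(a_{j+1})=V(a_j)+4^{-j}\max\{z,\tfrac12\},\qquad V(b_{j+1})=V(a_j)+4^{-j}\,\tfrac{z+1}{2}.$$
The difference is $4^{-j}\min\{z,1-z\}/2=4^{-j-1}T(z)$. ∎

### 6.2 The Hidden Layers

There are $k+1$ layers. Layer $i$ has a size $K_i$, a period $\tau_i$, a cell width $\delta_i$ and a height $\eta_i$. Starting from $\delta_{-1}=\delta_0=1$, define
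$$K_i=2^{3+\lceil i/2\rceil},\qquad \tau_{i}=2^{-i-5}\,\delta_{i-1}\delta_{i-1-d},\qquad \delta_i=\frac{\tau_i}{2K_i},\qquad \eta_i=2^{-i-2}\delta_i^2\qquad(i\ge1).\tag{6}$$
All of these are powers of two. Define the increasing integers $j_i$ by $\tau_i=2^{1-j_i}$, so that $j_1=7$, and end the ladder at level $j_{k+1}$.

Let $Z_i(x)=K_i\,T^{j_i}(x)$. This function is $1/\delta_i$-Lipschitz on $\mathbb R$, and
$$Z_i(x)=\operatorname{dist}(x,\tau_i\mathbb Z)/\delta_i\qquad\text{for }x\in[0,1].\tag{7}$$
The multiples of $\delta_i$ divide $[0,1]$ into closed *cells of layer $i$*. Each cell is mapped affinely by $Z_i$ onto an interval $[\ell,\ell+1]$ with integer $0\le\ell<K_i$.

Layer $i$ consists of *test states* $s_{i,\ell}$, for $-1\le\ell\le K_i+1$. From $s_{i,\ell}$ one may move to $a_{j_i}$ with reward $0$, or to $b_{j_i}$ with reward $-4^{-j_i}\ell/K_i$. By Lemma 7, the advantage of the second action is $4^{-j_i}(Z_i(x)-\ell)/K_i$. Thus
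$$V(s_{i,\ell})=V(a_{j_i})+\frac{4^{-j_i}}{K_i}\,\big(Z_i(x)-\ell\big)^+ .\tag{8}$$

The only random part of the task is the single action of $s_I$. Draw independent *hidden numbers* $\xi_0$ and $\xi_{i,\ell}$, for $1\le i\le k+1$ and $0\le\ell\le K_i$, uniformly from $[0,1]$. Put $\xi_{i,\ell}=0$ for all other $\ell$. The action has reward $\xi_0$ and moves to $s_{i,\ell}$ with probability
$$p_{i,\ell}=\frac{2^{-i-2}}{K_i}\,\big(3+\xi_{i,\ell-1}-2\xi_{i,\ell}+\xi_{i,\ell+1}\big)\ \ge\ \frac{2^{-i-2}}{K_i}.\tag{9}$$
The second differences sum to zero. Layer $i$ therefore receives the non-random total probability $3\cdot2^{-i-2}(K_i+3)/K_i\le2^{-i}$. The remaining probability goes to $b_0$.

Every episode ends through $a_0$ or $b_0$, so $1\le c^\pi\le9/8$. The ladder rewards above level zero total at most $2/3$, and the test rewards have magnitude below $4^{-6}$. Hence $|v^\pi|<2$.

We let the black box return a policy that is optimal at every state, breaking ties by a fixed order on actions. It may also return the values of *all* states and actions and, if $d=0$, the cost from every state.

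Fix a fee $f\in[-2,2]$. Write $H(x)=h(8x-4)-f$ for the residual and $x^*$ for its root. The slopes of $H$ lie in $[-9,-8]$. Since $|\rho^*(f)|<4$, we have $0<x^*<1$.

**Lemma 8 (Replies).** *Apart from the value and cost at $s_I$, the reply at $x$ does not depend on the hidden numbers. For a non-random function $\bar H$,*
$$H(x)=\bar H(x)+\xi_0+\sum_{i=1}^{k+1}\eta_i\sum_{\ell=0}^{K_i}\xi_{i,\ell}\,\big(1-|Z_i(x)-\ell|\big)^+ .\tag{10}$$
*If $|Z_i(x)-\ell|>1$, then no part of the reply at $x$ depends on $\xi_{i,\ell}$.*

**Proof.** The hidden numbers affect only the first move of an episode, where there is no choice. This proves the first claim.

By (9), the coefficient of $\xi_{i,\ell}$ in $H$ is $2^{-i-2}/K_i$ times the second difference of (8) in $\ell$. Equation (10) follows from the identity $(z+1)^+-2z^++(z-1)^+=(1-|z|)^+$ and from $\delta_i=2^{-j_i}/K_i$.

Likewise, the coefficient of $\xi_{i,\ell}$ in the cost is a multiple of the second difference of the costs from $s_{i,\ell-1}$, $s_{i,\ell}$ and $s_{i,\ell+1}$. If $|Z_i(x)-\ell|>1$, these three states move to the same ladder state, so that coefficient is zero. ∎

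Layer $i$ thus adds to $H$ a random ripple of width $\delta_i$ and height about $\delta_i^2$. One cost-reporting call in the cell of the root can determine the ripple there. One value-only call leaves its slope unknown. An unknown slope of about $\delta_{i-1}$, acting over a distance $\delta_i$, moves the root by about $\delta_{i-1}\delta_i$. This is the origin of the two recursions in (6).

### 6.3 The Lower Bound

Let $1\le r\le k$, and consider a deterministic rule that makes $k-r$ calls. Label their coordinates $x_{r+1},\dots,x_k$. Let $x_{k+1}$ be any further point computed from the replies. Put $x_0=\dots=x_r=0$; no calls are made at these auxiliary points. For $r\le i\le k+1$, define the event
$$G_i=\big\{\,|Z_i(x_t)-Z_i(x^*)|>2\ \text{ for all }0\le t\le i\,\big\},$$
and put $\beta_i=4(i+1)/K_i$.

**Lemma 9 (Separation).** *For every fee in $[-2,2]$, the event $G_{k+1}$ fails with probability at most $30\sum_{i\ge r}\beta_i$.*

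The proof is in Appendix A.

**Theorem 10 (Lower bound).** *There is an absolute constant $\Gamma$ with the following property. The random task has at most $\Gamma q^k$ states. Fix any fee in $[-2,2]$, any $1\le r\le k$, and any randomized rule that makes at most $k-r$ calls and then outputs a number or a policy. The probability that this number, or the gain of this policy, is within $2^{-\Gamma q^k}$ of $\rho^*(f)$ is at most $\Gamma\,r\,2^{-r/2}$.*

**Proof.** Let $e_i=\log_2(1/\delta_i)$. By (6), $e_i=e_{i-1}+e_{i-1-d}+O(i)$. Since $q^{-1}+q^{-1-d}=1$, the ratio $e_i/q^i$ exceeds the largest earlier such ratio by at most $O(iq^{-i})$. Hence $e_i=O(q^i)$.

The ladder has $2j_{k+1}+2\le2e_{k+1}+2$ states, and the layers have $O(2^{k/2})$ states in total. Both counts are $O(q^k)$, because $\sqrt2<\varphi$. The precision $\varepsilon_k=\eta_{k+1}/4$ also satisfies $\log_2(1/\varepsilon_k)=O(q^k)$.

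By conditioning on its random bits and adding unused calls, we may assume that the rule is deterministic and makes exactly $k-r$ calls. We convert its output into a point $x_{k+1}$ such that $G_{k+1}$ fails whenever the output is $\varepsilon_k$-accurate. Write $Z^*=Z_{k+1}(x^*)$.

If the output is a number, let $x_{k+1}$ be its coordinate. Accuracy gives $|x_{k+1}-x^*|\le\delta_{k+1}$, so $|Z_{k+1}(x_{k+1})-Z^*|\le1$.

If the output is a policy, let $\hat\ell$ be the largest $\ell\in\{0,\dots,K_{k+1}\}$ for which it moves from $s_{k+1,\ell}$ to $b_{j_{k+1}}$. Take $\hat\ell=0$ if there is none. Set $x_{k+1}=\hat\ell\,\delta_{k+1}$, so that $Z_{k+1}(x_{k+1})=\hat\ell$.

By (8) and (9), a wrong action at a state $s_{k+1,\ell}$ with $|\ell-Z^*|\ge1$ loses at least $\eta_{k+1}$ of nudged value at $\rho^*(f)$. It therefore loses at least $\eta_{k+1}/2$ of gain. An accurate policy makes no such mistake, and so $|\hat\ell-Z^*|\le2$.

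Lemma 9 now applies, and $\sum_{i\ge r}\beta_i=O(r2^{-r/2})$. ∎

We can now answer the question of the Introduction. Consider the tasks with at most $n$ states, at most two actions per state and $D=C=2$, with a uniform fee. Let $N_d(n,\varepsilon)$ be the infimum, over randomized rules that always solve these tasks to precision $\varepsilon$, of the worst expected number of calls.

**Theorem 11 (Minimal sequence).** *For $n\ge1$ and $0\le\varepsilon\le1/2$,*
$$N_d(n,\varepsilon)=\log_q\min\{n,\ \log_2(1/\varepsilon)\}\ \pm\ O(1).$$
*In particular, $N_0(n,0)=\log_2n\pm O(1)$ and $N_1(n,0)=\log_\varphi n\pm O(1)$.*

**Proof.** The upper bound is Theorem 4 with $m=2^n$, $\sigma=4$ and $\kappa=1$.

For the lower bound, take the largest $k$ with $\Gamma q^k\le\min\{n,\log_2(1/\varepsilon)\}$. If no $k\ge1$ qualifies, there is nothing to prove. Otherwise, let $X$ be the number of calls that a correct rule makes on the random task. Applying Theorem 10 to the rule truncated after $k-r$ calls gives, for every fee,
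$$\mathbb E[X]\ge\sum_{r=1}^k\Pr(X>k-r)\ge k-\Gamma\sum_{r\ge1}r2^{-r/2}=k-O(1).$$
The distribution of the task does not depend on the fee. Averaging over the fee therefore shows that some fixed task needs $k-O(1)$ expected calls. ∎

The same formula holds for any fixed $C\ge2$, any fixed $D>0$ (by scaling rewards), and any fixed bound of at least two on the number of actions.

### 6.4 Long Episodes

The term of order $\log\log C$ in Theorem 4 is also needed, even when there are few policies.

**Proposition 12 (Dependence on cost).** *For each $k\ge2$ there is a random task with one state, $2k$ actions, $D=1$ and $\log\log C=O(k)$, with the following property. For every fee in $[-1/2,1/2]$, a rule that makes at most $(k-1)/8$ cost-reporting calls finds the optimal gain with probability at most $3/4$.*

Here the black box is that of Section 2.3. The proof is in Appendix B.

## 7. Conclusions and Future Work

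No game is hard for nudging at most of its stakes. Randomizing the fee alone makes the expected number of cumulative tasks doubly logarithmic in the number of policies. The base of the outer logarithm is determined by what the black box reports. For bounded costs, the plain Newton and secant updates are optimal to within a constant number of calls, among all randomized rules.

Several questions remain. We have determined the dependence on $C$ only up to a constant factor in front of $\log\log C$. We have also assumed an exact black box. With a solver that learns from samples, the precision of each call must be budgeted, and the number of calls is no longer the whole cost. Finally, against an opponent who also optimizes, $h$ need not be convex and the cost profile need not be monotone. Our argument does not apply to such games.

## Appendix A.

This appendix proves the separation lemma of Section 6.3.

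**Lemma 9.** *For every fee in $[-2,2]$, the event $G_{k+1}$ fails with probability at most $30\sum_{i\ge r}\beta_i$.*

**Proof.** The idea is to move the hidden numbers along lines on which the replies stay fixed while the root moves. We use two observations.

First, let $H$ and $\tilde H$ be the residual functions for two choices of hidden numbers, with roots $x$ and $\tilde x$. The slope bounds give
$$\tfrac19\,|\tilde H(x)-H(x)|\le|\tilde x-x|\le\tfrac18\,|\tilde H(x)-H(x)| .\tag{11}$$

Second, a root that sweeps at least one period is rarely close to a given point after folding.

*Claim.* Fix real points $x_0,\dots,x_i$. Let $F$ be the set of $x\in[0,1]$ with $|Z_i(x)-Z_i(x_t)|\le2$ for some $t\le i$. Let $S$ be a measurable subset of an interval of length 2. Suppose that $X:S\to[0,1]$ satisfies, for some $\nu\ge\tau_i$,
$$\nu|z-z'|\le|X(z)-X(z')|\le2\nu|z-z'|\qquad\text{for all }z,z'\in S .$$
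Then $X^{-1}(F)$ has measure at most $5\beta_i$.

Indeed, by (7), any interval of length $\tau_i$ meets $F$ in measure at most $8(i+1)\delta_i=\beta_i\tau_i$. The image of $X$ has diameter at most $4\nu$, so it is covered by at most $5\nu/\tau_i$ such intervals. The inverse of $X$ is $1/\nu$-Lipschitz, which proves the Claim.

**1. The first two events.** For $i\in\{r,r+1\}$, the points $x_0,\dots,x_i$ are not random. Condition on all hidden numbers except $\xi_0$. By (10) and (11), the map $\xi_0\mapsto x^*$ satisfies the Claim with $\nu=1/9$. Hence $G_i$ fails with probability at most $5\beta_i$.

**2. Freezing the earlier replies.** Now let $r+1\le i\le k$. Let $E$ be the event that $G_{i-1}$ and $G_i$ hold but $G_{i+1}$ fails. By a union bound over the first failure, it suffices to prove
$$\Pr(E)\le30\beta_{i+1}.\tag{12}$$

Put $g=i-d$ and fix a cell $I$ of layer $g$. Let $\alpha$ and $\alpha'$ be the hidden numbers of layer $g$ indexed by the values of $Z_g$ at the left and right endpoints of $I$. Condition on all other hidden numbers, so that $(\alpha,\alpha')$ is uniform on the unit square. By (10), the contribution of this pair to $H$ on $I$ is $\eta_g$ times the affine function with endpoint values $\alpha$ and $\alpha'$.

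We bound the area of the set of pairs for which $E$ holds and $x^*\in I$. We may suppose that this set contains some pair. For that pair $G_g$ holds, so each $Z_g(x_t)$ with $t\le g$ is at distance more than one from both endpoints of $Z_g(I)$. By Lemma 8, the replies to the calls among these points do not depend on $(\alpha,\alpha')$. By induction on $t$, the points $x_0,\dots,x_{g+1}$ are the same for *every* pair in the square.

**3. The cost-reporting case.** Here $g=i$, so $x_0,\dots,x_{i+1}$ are fixed. Cut the square into segments on which $\alpha'-\alpha$ is constant, each parametrized by $\alpha$. Along a segment, changing the parameter by $e$ changes $H$ on $I$ by $\eta_ie$.

Let $S$ be the part of the segment on which $x^*\in I$. By (11), the root on $S$ satisfies the Claim for layer $i+1$, with
$$\nu=\eta_i/9\ge\eta_i/16=\tau_{i+1}.$$
Each segment thus contributes measure at most $5\beta_{i+1}$. Since $\alpha'-\alpha$ ranges over $[-1,1]$, the area is at most $10\beta_{i+1}$.

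**4. The value-only case.** Here $g=i-1$. The points $x_0,\dots,x_i$ are fixed, but the reply at $x_i$ may vary. Let $y$ be the point of $I$ for which $Z_g(y)$ is closest to $Z_g(x_i)$. There are two possibilities.

- Suppose $Z_g(y)=Z_g(x_i)$. By (10), the pair contributes equally to $H(x_i)$ and $H(y)$. Also $Z_i(y)=Z_i(x_i)$, because $Z_i$ is a function of $Z_g$.
- Otherwise $y$ is an endpoint of $I$. Then $H(y)$ determines the hidden number at that endpoint, and the other member of the pair does not enter $H(x_i)$. Also $Z_i(y)=0=Z_i(x_0)$, because $\delta_g$ is a multiple of $\tau_i$.

In both cases the reply at $x_i$, and hence the point $x_{i+1}$, depends on the pair only through $H(y)$. In both cases $G_i$ implies $|x^*-y|>2\delta_i$, and therefore
$$|H(y)|>16\,\delta_i .\tag{13}$$

Cut the square into segments on which $H(y)$ is constant, each parametrized by $\alpha'-\alpha\in[-1,1]$. Only segments satisfying (13) can meet $E$. Along such a segment, $x_0,\dots,x_{i+1}$ are fixed, and
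$$|H(y)|/9\le|x^*-y|\le|H(y)|/8 .$$
Changing the parameter by $e$ changes $H(x)$ by $e\,\eta_g(x-y)/\delta_g$ for $x\in I$. By (11), on the part of the segment where $x^*\in I$, the root satisfies the Claim for layer $i+1$, with
$$\nu=\frac{\eta_g\,|H(y)|}{81\,\delta_g}\ge\frac{16}{81}\,2^{-i-1}\delta_{i-1}\delta_i\ge\tau_{i+1}.$$

Let $\lambda\in[0,1]$ be the relative position of $y$ in $I$. The segments are indexed by $(1-\lambda)\alpha+\lambda\alpha'\in[0,1]$. The change of variables from $(\alpha,\alpha')$ to this index and $\alpha'-\alpha$ has determinant one. The area is therefore at most $5\beta_{i+1}$.

**5. Summing over cells.** In either case, the conditional probability of $E\cap\{x^*\in I\}$ is at most $10\beta_{i+1}$. It is zero unless some pair puts the root in $I$.

Changing the pair changes $H$ by at most $\eta_g$ everywhere, so it moves the root by less than $\delta_g$. Thus, if some pair puts the root in $I$, every pair puts it at distance less than $\delta_g$ from $I$. Removing the conditioning,
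$$\Pr(E,\ x^*\in I)\le10\beta_{i+1}\,\Pr\big(\operatorname{dist}(x^*,I)<\delta_g\big).$$
Any point is at distance less than $\delta_g$ from at most three cells. Summing over $I$ proves (12). ∎

## Appendix B.

This appendix proves Proposition 12 of Section 6.4.

**Proof.** Let $I_1=[0,4\cdot5^{k-1}]$. For $i<k$, let $I_{i+1}$ be the second or the fourth fifth of $I_i$, according to a fair coin. Write $I_i=[z_i,z_{2k+1-i}]$. Then $z_1<\dots<z_{2k}$, with gaps of at least 4.

Action $a$ returns to the single state with cost $c_a=(4k)^{z_a}$ and reward
$$v_a=-1+\frac{a-1}{2k}\quad(a\le k),\qquad v_a=\frac{a}{2k}\quad(a>k).$$
We may take $C=c_{2k}$, so $\log\log C=O(k)$. For $|f|\le1/2$, action $k+1$ is gain-optimal. Its gain determines $z_{k+1}$, and hence $I_k$.

A nudge $\rho\le0$ returns action $2k$, whose reward and cost are not random. Write a positive nudge as $\rho=(4k)^{-z}$, so that action $a$ has nudged value $v_a-(4k)^{z_a-z}$. Suppose that $z$ is at distance at least one from $I_i$.

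- If $z$ lies to the left of $I_i$, each action $a>i$ is charged at least $4k-1$ more than action 1, and so is not optimal.
- If $z$ lies to the right, action $2k+1-i$ is charged at most $1/(4k)$, and so beats every action of smaller index.

In both cases the reply is determined by $I_1,\dots,I_i$.

Reveal $I_1$ at the start. At each call with a positive nudge, reveal further intervals until the last revealed one is at distance at least one from $z$, or until none remain. The two candidates for the next interval are at least 4 apart, so at most one of them is at distance less than one from $z$. A call therefore reveals at most two new intervals in expectation.

By Markov's inequality, $(k-1)/8$ calls reveal all the intervals with probability at most $1/4$. If they do not, the last coin is still unbiased, and the gain is guessed with probability at most $1/2$. The probability of success is at most $3/4$. ∎
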